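# Sharp mean value theorems for set-valued mappings with directional Jacobificators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean value theorems for nonsmooth vector-valued and set-valued mappings usually exclude the increment from two cones or place it in a closed convex hull. In this paper, equalities with an optimal number of intermediate points are obtained for compact-valued mappings into $\mathbb R^n$ with continuous support functions. If the directional Jacobificators are compact, an increment between the convex hulls of the end values is a convex combination of $n+1$ of their elements. If, in addition, they depend only on the argument and are regular on one side, then $n$ elements suffice. For $n\ge2$, neither additional condition can be omitted. A mean value theorem of Yang in ordered spaces is corrected and strengthened as an application.

**Key words:** Directional derivative, set-valued mapping, Jacobificator, Darboux property, mean value theorem

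## 1 Introduction

Mean value theorems turn information about directional derivatives into information about increments, and so are a basic tool in nonsmooth and set-valued optimisation. Yang (1998) introduced Jacobificators $\partial_dF$ for a set-valued mapping $F$ into a complete vector lattice with positive cone $P$. For compact values and singleton end values, his Theorem 5.1 asserts that some $c\in(a,b)$ satisfies

$$F(b)-F(a)\notin(\operatorname{Sup}\langle\partial_dF(c),b-a\rangle+\operatorname{int}P)\cup(\operatorname{Inf}\langle\partial_dF(c),b-a\rangle-\operatorname{int}P).\tag{1}$$

This does not express the increment in terms of derivatives. The proof also uses a compactness property that the hypotheses do not imply, and without it (1) can fail (Example 6.1). Later work on set-valued mappings includes the metric mean value inequalities of Ursescu (2011) and the scalarised Dini derivatives of Crespi et al (2015).

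More is known for single-valued functions into $\mathbb R^n$. Jeyakumar and Luc (1998, 2008) placed the increment of a continuous function in the closed convex hull of the values of its approximate Jacobians or pseudo-Jacobians; see Jaramillo et al (2017) for Banach spaces. McLeod (1965) represented the increment by $n+1$ values of a one-sided derivative, and by $n$ values of a derivative that is continuous from one side. When the derivative has connected range, $n$ values suffice by the Fenchel–Bunt theorem; see Hiriart-Urruty (2020), and Hiriart-Urruty (1980) for locally Lipschitz functions. Korobkov (2001) proved that $n$ values suffice for every differentiable function.

In this paper, we remove both single-valuedness and differentiability. We use a directional Jacobificator $D(x,\mu)$, $\mu\in F(x)$, which extends the notions of Jeyakumar and Luc and exists whenever Yang's Jacobificator does. For compact-valued mappings into $\mathbb R^n$ with continuous support functions, Theorem 5.1 represents increments between $\operatorname{co}F(a)$ and $\operatorname{co}F(b)$ as follows.

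* If the Jacobificators are compact, $n+1$ points give an exact formula.
* If the end values are singletons, or the Jacobificators do not depend on $\mu$, then $n$ points give a formula with arbitrarily small error. The Jacobificators may be unbounded.
* If the Jacobificators are compact, independent of $\mu$, and either regular on one side or of the first class, then $n$ points give an exact formula.

The numbers of points are optimal. In particular, for each $n\ge2$ we construct a continuous single-valued function with compact approximate Jacobians for which the exact formula needs $n+1$ points. Thus Korobkov's theorem extends to compact pseudo-Jacobians defined by upper Dini derivatives, but not to those defined by lower ones. Theorem 5.2 treats ordered spaces of any dimension and contains the corrected form of (1).

## 2 Directional derivatives

Let $X$ and $Y$ be real Hausdorff topological vector spaces, and let $Y^*$ be the dual of $Y$. Fix distinct $a,b\in X$ and put $e=b-a$. Throughout, $F:[a,b]\to2^Y$ has nonempty compact values. We identify $a+te$ with $t\in[0,1]$ when convenient.

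The convex hull, closure and relative interior are denoted by co, cl and ri. The set of convex combinations of at most $k$ points of $M$ is denoted by $\operatorname{co}_kM$.

For $\ell\in Y^*$ put $\sigma_\ell(x)=\max\ell(F(x))$. We say that $\ell$ **supports** $F(x)$ at $\mu\in F(x)$ if $\ell(\mu)=\sigma_\ell(x)$; here $\ell=0$ is allowed. We call $F$ **scalarly continuous** if every $\sigma_\ell$ is continuous on $[a,b]$.

**Definition 2.1.** *For $x\in(a,b)$, $d=\pm e$ and a real function $\varphi$, put*

$$\varphi^+(x;d)=\limsup_{h\downarrow0}\frac{\varphi(x+hd)-\varphi(x)}h,\qquad \varphi^-(x;d)=\liminf_{h\downarrow0}\frac{\varphi(x+hd)-\varphi(x)}h.$$

*For $\mu\in F(x)$, let $W(x,\mu;d)$ be the set of limits of sequences $(\mu_k-\mu)/h_k$ with $h_k\downarrow0$ and $\mu_k\in F(x+h_kd)$. The elements of $W(x,\mu;e)$ and of $-W(x,\mu;-e)$ are the* **right** *and* **left derived vectors** *at $(x,\mu)$.*

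Since $\sigma_\ell(x+h_kd)\ge\ell(\mu_k)$, every $\ell$ supporting $F(x)$ at $\mu$ satisfies

$$\sigma_\ell^+(x;d)\ge\ell(v),\qquad\forall v\in W(x,\mu;d).\tag{2}$$

## 3 Monotonicity conditions

We use the following classical result; see Saks (1937), Chapter VI, §7.

**Lemma 3.1.** *A continuous real function on an interval is nondecreasing if its upper right Dini derivative is nonnegative outside a countable set.*

The next lemma will give a Darboux property for Jacobificators.

**Lemma 3.2.** *Let $I=(\alpha,\beta)$, and let $\varphi_{ij}$, for distinct $i,j\in\{0,\dots,n\}$, be continuous on $[\alpha,\beta]$. Define $R_i,L_i\subset I$ as follows:*

* *$t\in R_i$ if, for each $j\ne i$, there are $s>t$ arbitrarily near $t$ with $\varphi_{ij}(s)>\varphi_{ij}(t)$;*
* *$t\in L_i$ if, for each $j\ne i$, there are $s<t$ arbitrarily near $t$ with $\varphi_{ji}(s)>\varphi_{ji}(t)$.*

*Let $\iota:I\to\{0,\dots,n\}$ satisfy $t\in R_{\iota(t)}\cap L_{\iota(t)}$ for all $t$. Assume that $I$ is covered by countably many relatively closed sets, each contained in some $R_i$ or some $L_i$. Then $\iota$ is constant. For $n=1$, the covering assumption holds automatically.*

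*Proof:* Suppose that $(p,q)\subset R_i$ and $j\ne i$. On a compact subinterval of $(p,q)$, the function $\varphi_{ij}$ can attain its maximum only at the right end. It is therefore strictly increasing on $(p,q)$. By continuity, and then by symmetry,

$$\begin{aligned}(p,q)\subset R_i&\ \Longrightarrow\ (p,q]\cap L_j=\emptyset\quad(j\ne i),\\ (p,q)\subset L_i&\ \Longrightarrow\ [p,q)\cap R_j=\emptyset\quad(j\ne i).\end{aligned}\tag{3}$$

Either inclusion thus implies $\iota=i$ on $(p,q)$. Conversely, if $\iota=i$ on $(p,q)$, both lines of (3) apply, and $\iota=i$ also at the end points that belong to $I$.

Let $E$ be the set of points of $I$ having no neighbourhood on which $\iota$ is constant. It is relatively closed, and $\iota$ is constant on each component of $I\setminus E$. By the preceding paragraph, $E$ has no isolated point.

Suppose that $E\ne\emptyset$. Baire's theorem gives an open interval $J\subset I$ such that $E\cap J$ is nonempty and lies in some $R_i$ or $L_i$. By symmetry, assume $E\cap J\subset R_i$. Choose $p<q<r$ in $E\cap J$. Each component of $(p,r)\setminus E$ has its left end point in $R_i$. By the second line of (3), the value of $\iota$ on that component is $i$. Hence $(p,r)\subset R_i$, and so $\iota=i$ on $(p,r)$. This contradicts $q\in E$. Thus $E=\emptyset$ and $\iota$ is constant.

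Finally, let $n=1$. Since $I=R_0\cup L_1$, the function $\varphi_{01}$ has no local maximum in $I$. If $\tau$ minimises it on $[\alpha,\beta]$, it is therefore strictly decreasing on $(\alpha,\tau)$ and strictly increasing on $(\tau,\beta)$. These intervals lie in $L_1$ and $R_0$ respectively, and each is a countable union of closed sets. Adding $\{\tau\}\cap I$ gives the required covering. □

## 4 Jacobificators

**Definition 4.1.** *Let $x\in(a,b)$ and $\mu\in F(x)$. A nonempty convex set $D\subset Y$ is a* **directional Jacobificator** *of $F$ at $(x,\mu)$ if*

$$\sigma_\ell^+(x;e)\ge\inf\ell(D),\qquad \sigma_\ell^+(x;-e)\ge-\sup\ell(D)\tag{4}$$

*for every $\ell$ supporting $F(x)$ at $\mu$. It is* **regular on one side** *if (4) holds for all $\ell\in Y^*$, and one of the two inequalities holds for all $\ell$ with $\sigma_\ell^-$ in place of $\sigma_\ell^+$. The side may vary with $x$.*

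**Remark 4.1.** Let $F=f$ be single-valued and $J(x)\subset L(X,Y)$. The approximate Jacobians of Jeyakumar and Luc (1998) are defined by

$$(\ell\circ f)^-(x;d)\le\sup_{T\in J(x)}\ell(Td)\quad\text{for all }\ell\text{ and }d.\tag{5}$$

Replacing $\ell$ by $-\ell$ shows that $D=\operatorname{co}(J(x)e)$ satisfies (4). The pseudo-Jacobians of Jeyakumar and Luc (2008) satisfy (5) with the upper Dini derivative. For them, $D$ is regular on both sides.

**Definition 4.2.** *Let $Y$ be ordered by a convex cone $P$. Vectors $\underline v\le\overline v$ are* **order bounds** *at $(x,\mu)$ if, on each of the two sides, some derived vector is $\le\overline v$ and some derived vector is $\ge\underline v$.*

We write $P^*=\{\ell\in Y^*\mid\ell\ge0\text{ on }P\}$.

**Remark 4.2.** Yang (1998) uses the subset $Y_F^\mu(x;d)$ of $W(x,\mu;d)$ formed by the limits along continuous selections of $F$ through $(x,\mu)$. His Assumption 2.1 requires this set to have minimal and maximal elements. His Jacobificator is a compact convex set $\partial_dF(x)\subset L(X,Y)$ such that, in each direction $d$, the vector $\operatorname{Sup}\langle\partial_dF(x),d\rangle$ lies above a minimal element and $\operatorname{Inf}\langle\partial_dF(x),d\rangle$ lies below a maximal element. Taking the directions $\pm e$ shows that

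$$\underline v=\operatorname{Inf}\langle\partial_dF(x),e\rangle,\qquad\overline v=\operatorname{Sup}\langle\partial_dF(x),e\rangle$$

are order bounds.

**Proposition 4.1.** *(i) The segment joining a left and a right derived vector at $(x,\mu)$ is a directional Jacobificator at $(x,\mu)$.*

*(ii) If $\underline v,\overline v$ are order bounds at $(x,\mu)$ and $\ell\in P^*$, then $[\ell(\underline v),\ell(\overline v)]$ is a directional Jacobificator of $\ell\circ F$ at $(x,\ell(\mu))$.*

*Proof:* Part (i) is immediate from (2). For (ii), if $\ell$ supports $F(x)$ at $\mu$, apply (2) to the derived vectors that are $\ge\underline v$. If $-\ell$ does, apply (2) to those that are $\le\overline v$. □

**Assumption 4.1.** *$F$ is scalarly continuous, $Z\subset(a,b)$ is at most countable, and a directional Jacobificator $D(x,\mu)$ is given for every $x\in(a,b)\setminus Z$ and $\mu\in F(x)$.*

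Under this assumption, put

$$M=\bigcup_{x,\mu}D(x,\mu),\qquad\Lambda_\ell=\bigcup_{x,\mu}\operatorname{cl}\ell(D(x,\mu)).$$

If $D(x,\mu)=D(x)$ is independent of $\mu$, then (4) holds for all $\ell$, because each $\ell$ supports $F(x)$ somewhere.

**Proposition 4.2.** *Let Assumption 4.1 hold, and let $\ell\in Y^*$, $\gamma\in\mathbb R$.*

*(i) If $\sigma_\ell(t)-\gamma t$ has a local maximum at $c\in(0,1)\setminus Z$ and $\ell$ supports $F(c)$ at $\mu$, then $\gamma\in\operatorname{cl}\ell(D(c,\mu))$.*

*(ii) If $\ell\ge\gamma$ on $M$, then $\max\ell(F(t))-\gamma t$ and $\min\ell(F(t))-\gamma t$ are nondecreasing on $[0,1]$.*

*Proof:* (i) We have $\sigma_\ell^+(c;\pm e)\le\pm\gamma$. By (4), $\inf\ell(D(c,\mu))\le\gamma\le\sup\ell(D(c,\mu))$.

(ii) Outside $Z$, (4) gives $\sigma_\ell^+(t;e)\ge\gamma$ and $\sigma_{-\ell}^+(t;-e)\ge\gamma$. Apply Lemma 3.1, reversing the variable in the second case. □

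**Proposition 4.3.** *Let Assumption 4.1 hold with $Z=\emptyset$, and let $\ell\in Y^*$.*

*(i) If $D$ is independent of $\mu$, then $\Lambda_\ell$ is an interval.*

*(ii) If $D$ is independent of $\mu$, or if $F(a)$ and $F(b)$ are singletons, then $\sigma_\ell(b)-\sigma_\ell(a)\in\Lambda_\ell$.*

*Proof:* (i) Let $\gamma\notin\Lambda_\ell$. Put $\iota(t)=0$ if $\inf\ell(D(t))>\gamma$, and $\iota(t)=1$ if $\sup\ell(D(t))<\gamma$. By (4), Lemma 3.2 applies with

$$\varphi_{01}(t)=\sigma_\ell(t)-\gamma t,\qquad\varphi_{10}(t)=\sigma_{-\ell}(t)+\gamma t.$$

Hence $\iota$ is constant, and $\Lambda_\ell$ lies on one side of $\gamma$.

(ii) Put $\gamma=\sigma_\ell(b)-\sigma_\ell(a)$. Suppose that $D$ is independent of $\mu$ and $\gamma\notin\Lambda_\ell$. By (i), Proposition 4.2(ii) applies to $(\ell,\gamma)$ or to $(-\ell,-\gamma)$. Thus $\sigma_\ell(t)-\gamma t$ is monotone. Its end values agree, so it is constant. This contradicts Proposition 4.2(i).

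Now let $F(a)$ and $F(b)$ be singletons. Among the numbers $\ell(\mu)-\gamma t$, with $t\in[0,1]$ and $\mu\in F(t)$, there are a largest and a smallest. The two end points contribute the same single number, so one of these extremes is attained with $0<t<1$. Apply Proposition 4.2(i) to $(\ell,\gamma)$ or to $(-\ell,-\gamma)$. □

## 5 Mean value theorem

We need two geometric lemmas. The first is closely related to the theorem of Hanner and Rådström (1951) on compact convexly connected sets. The second is the cone decomposition used in their work and in proofs of the Fenchel–Bunt theorem.

**Lemma 5.1.** *Let $M\subset\mathbb R^n$. If $\ell(p)\in\operatorname{cl}\ell(M)$ for every linear functional $\ell$, then $p\in\operatorname{cl}\operatorname{co}_nM$.*

*Proof:* We may assume $p=0$ and $n\ge2$. Let $\varepsilon>0$. By compactness of the unit sphere, there are $v_1,\dots,v_k\in M$ such that each unit vector $u$ satisfies $|\langle u,v_i\rangle|<\varepsilon$ for some $i$. Put

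$$G(u)=\sum_{i=1}^k\max\{0,\varepsilon-|\langle u,v_i\rangle|\}\,(v_i-\langle u,v_i\rangle u).$$

This is a continuous tangent field on the sphere, and $G(-u)=G(u)$. If it had no zero, $G/|G|$ would be homotopic to the identity through $u\cos\theta+(G(u)/|G(u)|)\sin\theta$. That is impossible, since an even self-map of a sphere has even degree.

So $G(u)=0$ for some $u$. By Carathéodory's theorem in $u^\perp$, zero is a convex combination of the projections of at most $n$ vectors $v_i$ with $|\langle u,v_i\rangle|<\varepsilon$. The same combination of the $v_i$ has norm less than $\varepsilon$. □

**Lemma 5.2.** *Let $M\subset\mathbb R^n$ and $p\in\operatorname{co}M\setminus\operatorname{co}_nM$. There are linear functionals $\ell_0,\dots,\ell_n$ such that the disjoint open sets*

$$U_i=\{v\mid\ell_i(v-p)>\ell_j(v-p),\ \forall j\ne i\}$$

*cover $M$, and each of them meets $M$.*

*Proof:* Assume $p=0$. By Carathéodory's theorem, $0=\sum_{i=0}^n\lambda_iv_i$ with all $\lambda_i>0$ and affinely independent $v_i\in M$. Each $v\in\mathbb R^n$ has a unique representation $v=\sum_i\ell_i(v)\lambda_iv_i$ with $\sum_i\ell_i(v)=0$. The $\ell_i$ are linear and $v_i\in U_i$.

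For $v\in M$ and $\kappa=\max_i\ell_i(v)$, we have

$$v+\sum_i(\kappa-\ell_i(v))\lambda_iv_i=0.$$

If the maximum were attained twice, this would give $0\in\operatorname{co}_nM$. Hence $v$ lies in some $U_i$. □

**Theorem 5.1.** *Let $Y=\mathbb R^n$ and let Assumption 4.1 hold.*

*(i) Assume that every $D(x,\mu)$ is compact. Then, for each $y\in\operatorname{ri}\operatorname{co}F(a)$, there is $z\in\operatorname{co}F(b)$ such that*

$$z-y=\sum_{i=1}^{N}\lambda_iv_i,\qquad v_i\in D(c_i,\mu_i),\quad\lambda_i\ge0,\quad\sum_{i=1}^N\lambda_i=1,\tag{6}$$

*where $N=n+1$, $c_i\in(a,b)\setminus Z$ and $\mu_i\in F(c_i)$.*

*(ii) Assume that $Z=\emptyset$, and that either $F(a)$ and $F(b)$ are singletons or $D$ is independent of $\mu$. Then, for each $y\in\operatorname{co}F(a)$, there is $z\in\operatorname{co}F(b)$ such that $z-y\in\operatorname{cl}\operatorname{co}_nM$.*

*(iii) Assume that $Z$ has at most $n-1$ points, that $D$ is compact-valued and independent of $\mu$, and that one of the following holds:*

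* *(a) every $D(x)$ is regular on one side;*
* *(b) $D$ is of the first class, that is, $\{x\mid D(x)\subset U\}$ is an $F_\sigma$ set for every open $U$.*

*Then $\operatorname{co}M=\operatorname{co}_nM$, and the conclusion of (i) holds with $N=n$.*

For singleton end values, $z-y$ is simply $F(b)-F(a)$. Part (i) adapts the classical method of separation and reduction of dimension; compare McLeod (1965). In part (iii), Lemma 3.2 takes the place of the Darboux theory for derivatives in Korobkov (2000, 2001).

*Proof:* (i) Fix $F$, $Z$ and $y$, and suppose that the assertion fails. Among the families of compact directional Jacobificators for which it fails, choose one for which the affine hull of $M$ has least dimension.

By Carathéodory's theorem, $\operatorname{co}F(b)-y$ and $\operatorname{co}M$ are disjoint. They can therefore be properly separated (Rockafellar (1970), Theorem 11.3). That is, there are $\ell$ and $\gamma$ with

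$$\sigma_\ell(b)-\ell(y)\le\gamma\le\inf\ell(M),$$

and the two sets do not both lie in $H=\{v\mid\ell(v)=\gamma\}$.

Proposition 4.2(ii) gives $\sigma_\ell(a)\le\sigma_\ell(b)-\gamma\le\ell(y)$. Since $y\in\operatorname{ri}\operatorname{co}F(a)$, the functional $\ell$ is constant on $F(a)$. The same proposition now gives

$$\ell(y)\le\min\ell(F(t))-\gamma t\le\max\ell(F(t))-\gamma t\le\sigma_\ell(b)-\gamma\le\ell(y).$$

Consequently,

$$\ell(\mu)=\ell(y)+\gamma t,\qquad\forall t\in[0,1],\ \mu\in F(t).\tag{7}$$

In particular $\operatorname{co}F(b)-y\subset H$, so $M\not\subset H$.

Let $D=D(t,\mu)$, and let $m$ support $F(t)$ at $\mu$. By (7), so do $m\pm k\ell$ for all $k>0$. Apply the first inequality of (4) to $m+k\ell$ and the second to $m-k\ell$. Using (7), we get

$$\sigma_m^+(t;\pm e)\ge\min_{v\in D}\{\pm m(v)+k(\ell(v)-\gamma)\}.$$

Recall that $D$ is compact and $\ell\ge\gamma$ on $D$. The choice $m=0$ shows that $D\cap H\ne\emptyset$. As $k\to\infty$, the right side tends to $\min_{D\cap H}(\pm m)$, because every cluster point of minimisers lies in $D\cap H$.

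Thus the sets $D(t,\mu)\cap H$ are again compact directional Jacobificators. Their union is $M\cap H$, so the assertion fails for them too. Since $M\cap H$ has smaller affine dimension than $M$, this is a contradiction.

(ii) For singleton end values, Proposition 4.3(ii) shows that $p=F(b)-F(a)$ satisfies the hypothesis of Lemma 5.1.

Now let $D$ be independent of $\mu$, and let $y\in\operatorname{co}F(a)$. The compact convex set $\operatorname{co}F(b)-y$ meets $\operatorname{cl}\operatorname{co}M$. Otherwise, strict separation would give $\ell$ and $\gamma$ with

$$\sigma_\ell(b)-\sigma_\ell(a)\le\sigma_\ell(b)-\ell(y)<\gamma\le\inf\ell(M),$$

contrary to Proposition 4.2(ii). Let $p$ be a common point. By Proposition 4.3(i), $\operatorname{cl}\ell(M)=\operatorname{cl}\Lambda_\ell$ is convex for each $\ell$, so it contains $\ell(p)$. Apply Lemma 5.1.

(iii) Suppose that $p\in\operatorname{co}M\setminus\operatorname{co}_nM$, and take $\ell_i$ and $U_i$ from Lemma 5.2. Each $D(t)$ is connected, so it lies in a single set $U_{\iota(t)}$. The function $\iota$ takes all $n+1$ values. Put

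$$\varphi_{ij}(t)=\sigma_{\ell_i-\ell_j}(t)-t(\ell_i-\ell_j)(p).$$

If $\iota(t)=i$ and $j\ne i$, then (4) and the compactness of $D(t)$ give

$$\min\{\varphi_{ij}^+(t;e),\ \varphi_{ji}^+(t;-e)\}\ge\min_{v\in D(t)}(\ell_i-\ell_j)(v-p)>0.\tag{8}$$

Hence $t\in R_i\cap L_i$ in the notation of Lemma 3.2. We check the covering assumption of that lemma on each component of $(0,1)\setminus Z$.

In case (b), the sets $\iota^{-1}(i)\subset R_i$ are $F_\sigma$ sets, which suffices. In case (a), one of the two estimates in (8) holds with lower Dini derivatives for all $j\ne i$. So each $t$ belongs, for some $i$ and some positive integer $k$, to one of the closed sets

$$\{t\in[0,1-\tfrac1k]\mid\varphi_{ij}(t+h)-\varphi_{ij}(t)\ge h/k,\ \forall h\in[0,\tfrac1k],\ j\ne i\},$$

$$\{t\in[\tfrac1k,1]\mid\varphi_{ji}(t-h)-\varphi_{ji}(t)\ge h/k,\ \forall h\in[0,\tfrac1k],\ j\ne i\}.$$

Their intersections with the component lie in $R_i$ and $L_i$ respectively.

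By Lemma 3.2, $\iota$ is constant on each component. There are at most $n$ components, a contradiction. Thus $\operatorname{co}M=\operatorname{co}_nM$, and (i) completes the proof. □

**Corollary 5.1.** *Let $f:X\to\mathbb R^n$ be continuous on $[a,b]$, and let $J(x)$ satisfy (5) for each $x\in(a,b)$. Consider the convex combinations*

$$\sum_{i=1}^N\lambda_iT_i(b-a),\qquad T_i\in\operatorname{co}J(c_i),\quad c_i\in(a,b).$$

*Then $f(b)-f(a)$ is a limit of such combinations with $N=n$. If the sets $J(x)e$ are compact, it equals such a combination with $N=n+1$. If, moreover, the $J(x)$ are pseudo-Jacobians, it equals one with $N=n$.*

*Proof:* Combine Remark 4.1 and Theorem 5.1. □

The next result contains the theorem of Korobkov (2001).

**Corollary 5.2.** *Let $f:[0,1]\to\mathbb R^n$ be continuous. Assume that, at all but at most $n-1$ points $t\in(0,1)$, it has a finite right derivative $f'_+(t)$ and a left derived vector $g(t)$. Then $f(1)-f(0)$ is a convex combination of $n$ vectors $v_i\in[g(c_i),f'_+(c_i)]$.*

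*Proof:* These segments are directional Jacobificators by Proposition 4.1(i), and they are regular on the right. Apply Theorem 5.1(iii). □

We now return to ordered spaces. No lattice structure or restriction on dimension is needed.

**Theorem 5.2.** *Let $Y$ be ordered by a convex cone $P$. Assume that $F$ is scalarly continuous and has order bounds $\underline v(x,\mu),\overline v(x,\mu)$ for all $x\in(a,b)$ and $\mu\in F(x)$.*

*(i) Assume that the end values are singletons, or that the bounds are independent of $\mu$. Let $\ell\in P^*$ support $F(a)$ at $y$ and $F(b)$ at $z$. Then there are $c\in(a,b)$ and $\mu\in F(c)$ such that*

$$\ell(\underline v(c,\mu))\le\ell(z-y)\le\ell(\overline v(c,\mu)).\tag{9}$$

*If $\ell\ne0$, then $z-y\notin(\overline v(c,\mu)+\operatorname{int}P)\cup(\underline v(c,\mu)-\operatorname{int}P)$.*

*(ii) For any $\ell_1,\dots,\ell_n\in P^*$, there are $y\in\operatorname{co}F(a)$, $z\in\operatorname{co}F(b)$, points $c_i\in(a,b)$, $\mu_i\in F(c_i)$ and convex weights $\lambda_i$ such that*

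$$\ell_j(z-y)\le\sum_{i=1}^n\lambda_i\,\ell_j(\overline v(c_i,\mu_i)),\qquad j=1,\dots,n.$$

*The reverse inequalities hold for $\underline v$, with a possibly different choice of all these points and weights.*

*Proof:* (i) Apply Proposition 4.3(ii) to $\ell\circ F$, with the compact intervals of Proposition 4.1(ii). Here we choose a preimage $\mu$ for each point of $\ell(F(x))$. This gives (9). The last assertion holds because a nonzero $\ell\in P^*$ is positive on $\operatorname{int}P$.

(ii) Put $A=(\ell_1,\dots,\ell_n)$. For each point of $A(F(x))$, choose a preimage $\mu$, and a left and a right derived vector below $\overline v(x,\mu)$. The segment joining their images under $A$ is a compact directional Jacobificator of $A\circ F$. By Theorem 5.1(i), some $A(z-y)$ lies coordinatewise below a point of the convex hull of $n+1$ vectors $A\overline v(c_i,\mu_i)$.

Move that point as far as possible within this polytope in the direction $(1,\dots,1)$. It then lies in a face of dimension at most $n-1$, so it is a convex combination of $n$ of the vectors. The lower estimate is symmetric. □

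**Remark 5.1.** For singleton end values, the proof of (9) uses continuity only to attain the two extremes in Proposition 4.3(ii). It therefore suffices instead that

$$\bigcup_{t\in[0,1]}\{F(a+te)-t(F(b)-F(a))\}$$

be compact, which is the property needed in Yang's proof. By Remark 4.2, (1) then follows from (9) for any one nonzero $\ell\in P^*$. Such an $\ell$ exists when $\operatorname{int}P\ne\emptyset$ and $P\ne Y$.

## 6 Examples

**Example 6.1.** *Compactness of the individual values does not suffice for (1).* Let $X=\mathbb R$, $Y=\mathbb R^2$, $P=\mathbb R^2_+$ and $v=(1,1)$. Let $\Gamma$ be the polygonal arc with successive vertices $(0,0)$, $(1,-2)$, $(-1,-1)$. Put

$$F(0)=F(1)=\{0\},\qquad F(t)=tv+\Gamma\quad(t\ne0,1).$$

The continuous selections are $tv+g(t)$, where $g:\mathbb R\to\Gamma$ is continuous, $g(0)=0$ and $g(1)=-v$. Through each point $(t,\mu)$ of the graph passes a selection with $g$ constant near $t$. Thus $dv\in Y_F^\mu(t;d)$.

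Every other element of $Y_F^\mu(t;d)$ differs from $dv$ by a multiple of $(1,-2)$ or $(-2,1)$. So $dv$ is both minimal and maximal. All hypotheses of Yang's Theorem 5.1 hold, with the Jacobificator $\{d\mapsto dv\}$. Nevertheless $F(1)-F(0)=0\in v-\operatorname{int}P$.

**Example 6.2.** (i) *The number $n$ cannot be reduced in Theorem 5.1(ii) or (iii).* Let the coordinates of a smooth $f:[0,1]\to\mathbb R^n$ increase from $0$ to $1$ on disjoint intervals. Each $f'(t)$ has at most one nonzero coordinate, while $f(1)-f(0)=(1,\dots,1)$.

(ii) *Part (iii) fails with $n$ exceptional points.* Let $f$ traverse a closed polygon with $n+1$ edges, any $n$ of which are linearly independent, at constant speed. Take for $Z$ the $n$ interior break points, and let $D=\{f'\}$.

(iii) *The relative interior is needed in part (i).* Let $F$ be constantly the closed unit disc $B\subset\mathbb R^2$. Let $C$ be the convex set $\{v_2>0\}\cup\{v_2=0,\ v_1>0\}$. Take $D(t,\mu)=\{v\}$ with $v\in C$ orthogonal to $\mu$. Then (4) holds, but $B-(0,1)$ does not meet $C$.

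It remains to show that $n+1$ points may be necessary even when $Z=\emptyset$. Let $n\ge2$, and identify $\mathbb R^n$ with the Euclidean space $V=\{v\in\mathbb R^{n+1}\mid v_0+\dots+v_n=0\}$. Put $K=K_0\cup\dots\cup K_n$, where

$$K_0=\{v\in V\mid v_j>0,\ \forall j\ge1\},$$

$$K_i=\{v\in V\mid v_j\ge0\ \forall j\ne i,\text{ and }v_j>0\text{ for some }j<i\}\qquad(i\ge1).$$

The set $K$ is invariant under positive scaling. Planar sets with similar properties go back to Hanner and Rådström (1951).

**Lemma 6.1.** *We have $0\notin\operatorname{co}_nK$. Every vector of $V$ is a sum of $n+1$ elements of $K$, and $K$ meets every affine hyperplane of $V$.*

*Proof:* Suppose that a nonempty family of at most $n$ vectors of $K$ has sum zero. Assign to each an index $i$ such that it lies in $K_i$, and let $S$ be the set of these indices. For $j\notin S$, all the $j$th coordinates are nonnegative, hence zero. Let $i=\min S$. If $i\ge1$, a vector of $K_i$ has a positive coordinate $j<i$, which is impossible. If $i=0$, then $S$ must contain all $n+1$ indices, which is also impossible.

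Let $e_0,\dots,e_n$ be the standard basis. The vectors $\sum_j(e_j-e_i)\in K_i$, $i=0,\dots,n$, span $V$ and have sum zero. So every vector is a combination of them with positive coefficients. This proves the second assertion. It also shows that a nonzero functional $h(v)=\sum_jh_jv_j$ on $V$ takes both signs, and hence all nonzero values, on $K$.

If $h_j=h_i$ for some $j<i$, then $h$ vanishes at $e_j-e_i\in K_i$. Otherwise, since $n\ge2$, some $h_i$ is neither largest nor smallest. Then $h$ vanishes at $\sum_{j\ne i}q_j(e_j-e_i)\in K_i$ for suitable $q_j>0$. □

**Example 6.3.** *Independence of $\mu$ is needed in Theorem 5.1(iii).* Let $F(t)=t(1-t)B$, where $B$ is the closed unit ball of $V$. For $\mu=t(1-t)u$ with $|u|=1$, take $D(t,\mu)=\{v\}$, where $v\in K$ and $\langle u,v\rangle=1-2t$. At interior points $\mu$, take any singleton in $K$.

The support functions are smooth, and (4) holds with equalities and ordinary derivatives. Yet $F(1)-F(0)=0\notin\operatorname{co}_nM$.

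Our last result shows that conditions (a) and (b) cannot both be dropped, even for single-valued functions. Call a continuous $g:[\alpha,\beta]\to V$ a **staircase** if a two-sided sequence of **nodes**, accumulating exactly at $\alpha$ and $\beta$, divides $(\alpha,\beta)$ into closed intervals that are alternately **flat** and **sloping**. On a flat interval $g$ is constant. On a sloping interval it is affine with slope in $K$.

**Lemma 6.2.** *Let $\alpha<\beta$ and $0<\varepsilon\le1/2$. There are a staircase $g$ and a continuous $\delta:(\alpha,\beta)\to(0,\varepsilon]$ with the following properties.*

*(i) $|g(t)|\le\min\{\varepsilon,t-\alpha,\beta-t\}$.*

*(ii) Every sufficiently short vector is a limit of $g(s)/(s-\alpha)$ along nodes $s\downarrow\alpha$, and a limit of $g(s)/(s-\beta)$ along nodes $s\uparrow\beta$.*

*(iii) For each $t\in(\alpha,\beta)$ there are a unit vector $u$ and $\theta\in[-1,1]$ such that, whenever $\langle u,v\rangle=\theta$ and $|v|\le1/\varepsilon$, there is on each side of $t$ a node $s$ with*

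$$\delta(t)/2\le|s-t|\le2\delta(t),\qquad|g(s)-g(t)-(s-t)v|\le\varepsilon\delta(t).$$

*Proof:* Let $r(t)=\kappa(t-\alpha)(\beta-t)$, with $\kappa\in(0,1]$ so small that $r\le\varepsilon$ and $|r'|\le1$. Put

$$\delta=\varepsilon^3r/4,\qquad\omega=\varepsilon^2\delta r/4.$$

We construct a staircase with $|g|\le r$ such that, whenever $\tau\in(\alpha,\beta)$ and $|w|\le r(\tau)$, some node $s$ satisfies

$$|s-\tau|+|g(s)-w|\le\omega(\tau).\tag{10}$$

Divide $(\alpha,\beta)$ into a locally finite family of compact intervals $Q$ of length at most $\omega_Q/3$, where $\omega_Q=\min_Q\omega$. Let $B_Q$ be the open ball about $0$ of radius $\min_Qr$. Any two points of $B_Q$ can be joined within $B_Q$ by a polygon whose edge vectors lie in $K$. Indeed, divide the segment between them into sufficiently many equal parts, and use on each part a scaled copy of one decomposition from Lemma 6.1.

Choose such a polygon from $0$ to $0$ whose vertices are $\omega_Q/3$-dense in $\operatorname{cl}B_Q$. Let $g$ traverse it during $Q$, resting before each edge. Since $r$ varies by at most $\omega_Q/3$ on $Q$, (10) holds. Put $g(\alpha)=g(\beta)=0$.

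Property (i) follows from $|g|\le r$. For (ii), let $|v|<\kappa(\beta-\alpha)$ and apply (10) with $w=(\tau-\alpha)v$ as $\tau\downarrow\alpha$, noting that $\omega(\tau)=o(\tau-\alpha)$. The argument at $\beta$ is the same.

For (iii), write $g(t)=|g(t)|u$ with $|u|=1$, and put $\theta=r'(t)$. Let $h=\pm\delta(t)$ and $\tau=t+h\in(\alpha,\beta)$. Put

$$\rho=r(t)+h\theta=r(\tau)+\kappa h^2,$$

so that $\rho\ge r(t)/2$. The component of $g(t)+hv$ along $u$ lies in $[-r(t)/2,\rho]$. Its orthogonal component has length at most $|h|/\varepsilon$. Hence

$$|g(t)+hv|\le\rho+\frac{h^2}{2\rho\varepsilon^2}\le r(\tau)+\kappa h^2+\frac{h^2}{\varepsilon^2r(t)}\le r(\tau)+\frac{\varepsilon\delta(t)}2.$$

Choose $w$ with $|w|\le r(\tau)$ within $\varepsilon\delta(t)/2$ of $g(t)+hv$, and take $s$ from (10). Since $r(\tau)\le\min\{1,2r(t)\}$, we have $\omega(\tau)\le\varepsilon^2\delta(t)/2$. Thus $s$ lies on the same side of $t$ as $\tau$ and at the required distance. Finally,

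$$|g(s)-g(t)-(s-t)v|\le\omega(\tau)/\varepsilon+\varepsilon\delta(t)/2\le\varepsilon\delta(t).\qquad\square$$

**Theorem 6.1.** *For every $n\ge2$ there are a continuous $f:[0,1]\to\mathbb R^n$ and compact directional Jacobificators $D(t)$, $0<t<1$, each a point or a segment, such that*

$$f(1)-f(0)\notin\operatorname{co}_n\bigcup_{0<t<1}D(t).$$

*Proof:* We define generations of intervals $J$ with parameters $\varepsilon_J$. The first generation consists of $[0,1]$, with parameter $1/2$. Given $J$ and $\varepsilon_J$, take $g_J$ and $\delta_J$ from Lemma 6.2, and extend $g_J$ by zero. The flat intervals $J'$ of $g_J$ belong to the next generation, with

$$\varepsilon_{J'}=\tfrac12\varepsilon_J\min_{J'}\delta_J\le\tfrac12\varepsilon_J.$$

The intervals of generation $k$ are disjoint. By Lemma 6.2(i), the sum of the corresponding $g_J$ is continuous and bounded by $2^{-k}$. Hence $f=\sum_Jg_J$ is continuous, and $f(0)=f(1)=0$.

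On a given $J$, the terms of earlier generations are constant. The terms of later generations vanish at the ends of $J$ and on the sloping intervals of $g_J$, in particular at its nodes. At a point $t$ of a flat interval $J'$ of $g_J$, their sum has norm at most

$$2\varepsilon_{J'}\le\varepsilon_J\delta_J(t).\tag{11}$$

By Lemma 6.1 and Proposition 4.1(i), it suffices to find at each $t\in(0,1)$ a left and a right derived vector whose joining segment lies in $K$.

Suppose first that $t$ lies in a sloping interval of some $g_J$, with slope $w\in K$. If $t$ is interior to it, then $f'(t)=w$. Otherwise $w$ is a derived vector on one side, and a flat interval $J'$ adjoins $t$ on the other. Lemma 6.2(ii), applied to $g_{J'}$, gives a derived vector $\lambda w$ with $\lambda>0$ on that side. The segment $[\lambda w,w]$ lies in $K$.

In the remaining case, $t$ is interior to an interval $J_k$ of each generation $k$. Write $\varepsilon_k=\varepsilon_{J_k}$ and $\delta_k=\delta_{J_k}(t)$, and take $u_k,\theta_k$ from Lemma 6.2(iii). Along a subsequence, $u_k\to u$ and $\theta_k\to\theta$. By Lemma 6.1, some $v\in K$ satisfies $\langle u,v\rangle=\theta$. The vectors

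$$v_k=v+(\theta_k-\langle u_k,v\rangle)u_k$$

tend to $v$. They satisfy $\langle u_k,v_k\rangle=\theta_k$ and, for large $k$, $|v_k|\le1/\varepsilon_k$. Lemma 6.2(iii) and (11) give, on each side of $t$, nodes $s_k\to t$ with

$$|f(s_k)-f(t)-(s_k-t)v_k|\le2\varepsilon_k\delta_k\le4\varepsilon_k|s_k-t|.$$

Thus $v$ is both a left and a right derived vector, and we take $D(t)=\{v\}$. □

The sets $D(t)$, regarded as subsets of $L(\mathbb R,\mathbb R^n)$, satisfy (5). Hence, in Corollary 5.1, the limit cannot be removed from the first assertion, and $n+1$ cannot be replaced by $n$ in the second.
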